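# The Dikin Walk in a Polytope without the Metropolis Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dikin walk samples a polytope by proposing a step in the Dikin ellipsoid and applying a Metropolis filter. The filter barely changes a single step. We determine what the walk does when the filter is removed. It converges to a random vertex, and the slack of each constraint tight at that vertex decays at an exact exponential rate, which is read off from a flag of faces. We identify the flags that occur and show that they account for all bounded harmonic functions of the walk. The law of the limit is Lipschitz in the starting point, with respect to the local norm and with an absolute constant. For $m$ inequalities in $n$ dimensions, convergence takes $O(mn)$ steps per bit of accuracy from every start.

*Keywords:* Polytopes, Random walks, Interior point methods, Poisson boundary, Barycentric coordinates.

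## 1. Introduction

Random walks that adapt to the shape of a polytope $K\subseteq\mathbb R^n$ are a basic tool for sampling from it. The Dikin walk of Kannan and Narayanan [9, 13] proposes a random step in the ellipsoid that Dikin [6] introduced for linear programming, and a Metropolis filter accepts or rejects the step. If $K$ is given by $m$ inequalities, the walk mixes from a warm start in $O(mn)$ steps. Later work has reweighted the constraints [10, 4], built faster samplers on the log-barrier [7], and added a drift that preserves the target distribution in continuous time [5].

Sachdeva and Vishnoi [14] gave a short proof of the $O(mn)$ bound for Gaussian proposals. One of their two lemmas says that the filter does very little: for a small constant radius, it changes the distribution of a step only slightly. This suggests leaving the filter out. The walk is then a bounded martingale, so it converges. Where does it go, how does it get there, and what does it remember about its start?

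We have not found these questions in the literature. The nearest relative of this process is Muller's walk on spheres [12], which steps on inscribed Euclidean spheres and converges to harmonic measure on the boundary; see [3] for its rate. Another is Dikin's own algorithm, which follows a fixed objective through the same ellipsoids. Tsuchiya [15] analyzed it near degenerate faces.

We show that the answer is combinatorial. The unfiltered walk converges to a vertex along one of finitely many *stable patterns* of faces. The pattern fixes all of its Lyapunov exponents and carries all of its asymptotic information. We also prove two bounds, on sensitivity to the start and on speed, that do not depend on the conditioning of $K$.

### 1.1. The unfiltered walk

Let $K=\{x: s_i(x)\ge 0,\ i\in[m]\}$, where $s_i(x):=a_i^\top x-b_i$ and $a_i\neq0$, be bounded with non-empty interior $K^\circ$. Repeated and redundant inequalities are allowed. For $x\in K^\circ$, put
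$$H(x):=\sum_{i\in[m]}\frac{a_ia_i^\top}{s_i(x)^2},\qquad \|w\|_x^2:=w^\top H(x)w .$$
If $\|z-x\|_x\le\delta$, then for every $i$,
$$(1-\delta)s_i(x)\le s_i(z)\le(1+\delta)s_i(x).\tag{1}$$

Fix $0<r\le 1/20$. The Gaussian Dikin walk proposes $x+H(x)^{-1/2}\xi$ with $\xi\sim\mathcal N(0,\frac{r^2}{n}\mathbb I)$. A Gaussian step can leave $K$, so we condition $\xi$ on $\|\xi\|\le 1/2$. This discards an event of probability $e^{-\Omega(n/r^2)}$. From now on $\xi$ is the conditioned vector. The *unfiltered walk* is
$$X_{t+1}=X_t+H(X_t)^{-1/2}\xi^{(t)},$$
where the $\xi^{(t)}$ are independent copies of $\xi$. By (1) it stays in $K^\circ$. Its law is affine invariant because $\xi$ is rotation invariant. We write $X_\infty$ for its limit. A bounded measurable $f:K^\circ\to\mathbb R$ is *harmonic* if $f(x)=\mathbf E_xf(X_1)$ for all $x$.

Let $\tau:=\mathbf E\,\xi_1^2$, which lies between $0.97r^2/n$ and $r^2/n$ (Fact 12). For $k\ge1$, define
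$$\psi(k):=-\mathbf E\log\Big(1+\frac{\xi_1}{\sqrt k}\Big)=-\frac12\mathbf E\log\Big(1-\frac{\xi_1^2}{k}\Big).$$
This function is strictly decreasing, and $\frac{\tau}{2k}\le\psi(k)\le\frac{2\tau}{3k}$. Near a constraint that is repeated $k$ times, each step multiplies the slack by about $1+\xi_1/\sqrt k$. So $\psi(k)$ is the rate at which such a slack decays.

### 1.2. Flags, Stable Patterns, and the Limit of the Walk

For a face $F$, let $I(F)$ be the set of constraints that are tight on all of $F$. A *flag* is a chain of faces $K=F_0\supset F_1\supset\dots\supset F_n=\{v\}$ with $\dim F_j=n-j$. Its *blocks* are the non-empty sets $B_j:=I(F_j)\setminus I(F_{j-1})$. We call the unordered partition $\pi=\{B_1,\dots,B_n\}$ of $I(v)$ a *pattern* at $v$. A pattern is *stable* if every listing of its blocks in non-decreasing order of size is the block sequence of a flag.

For a stable pattern $\pi$ at $v$, let $\mathcal E_\pi$ be the event that $X_t\to v$ and
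$$\lim_{t\to\infty}\frac1t\log s_i(X_t)=-\psi(|B|)\qquad\text{for all } i\in B\in\pi .$$
This event is shift invariant, so $h_\pi(x):=\mathbf{Pr}_x[\mathcal E_\pi]$ is harmonic. Our main result is the following.

**Theorem 1.** *From every starting point in $K^\circ$, almost surely exactly one of the events $\mathcal E_\pi$ occurs, and each of them has positive probability. The functions $h_\pi$, as $\pi$ ranges over the stable patterns, form a basis of the space of bounded harmonic functions.*

In other words, the Poisson boundary of the walk is the finite set of stable patterns. Flags are familiar in this role for random walks on matrix groups [8]. Here the face lattice takes the place of the group.

**Corollary 2.** *Every vertex carries a stable pattern. If the inequalities are in bijection with the facets, then the number of stable patterns equals the number of vertices if and only if $K$ is simple.*

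For example, a square pyramid has five vertices but eight stable patterns, because the walk approaches the apex along one of its four edges. In the cross-polytope, where $m=2^n$ and $n\ge2$, every flag has block sizes $1,1,2,4,\dots,2^{n-2}$. There are $2^{n-1}n!$ patterns, and all are stable.

Increasing sizes alone do not give stability. Consider a corner of a polygon described by $x\ge0$ (twice), $y\ge0$ and $x+y\ge0$. Its patterns have sizes $(2,2)$ and $(1,3)$, and only the second is stable.

The numbers $\lambda_v(x):=\mathbf{Pr}_x[X_\infty=v]$ are positive, sum to one, and satisfy $\sum_v\lambda_v(x)v=x$. So they are affine invariant barycentric coordinates on $K$; see [17] for the classical ones. One-step distributions from $x$ and $y$ are close only when $\|x-y\|_x=O(r/\sqrt n)$, which is the scale used in [14]. For the limit, the dimension disappears.

**Theorem 3.** *Every harmonic $f:K^\circ\to[0,1]$ satisfies $|f(x)-f(y)|\le4\|x-y\|_x$ for all $x,y\in K^\circ$. In particular,*
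$$\sum_v|\lambda_v(x)-\lambda_v(y)|\le8\|x-y\|_x .$$

Theorem 1 is asymptotic. The next bound shows that convergence cannot be preceded by a long delay. The filtered walk needs a warm start for its $O(mn)$ bound, but none is needed here.

**Theorem 4.** *Let $c\in\mathbb R^n$ and $\omega:=\max_Kc^\top x-\min_Kc^\top x$. From every starting point and for all $t\ge0$,*
$$\mathbf E\,|c^\top(X_\infty-X_t)|\le2\omega\exp\Big(-\frac{r^2t}{50\,mn}\Big).$$

Theorem 1 rests on two lemmas. The first says that each stable pattern can capture the walk, and that nothing further is decided after the capture.

**Lemma 5.** *The events $\mathcal E_\pi$ are disjoint, and $h_\pi>0$ on $K^\circ$. For every bounded harmonic $f$ there are constants $f_\pi$ such that $f(X_t)\to f_\pi$ on $\mathcal E_\pi$.*

Its proof couples the walk, for all time, with a product of independent random factors. The second lemma says that capture is possible from everywhere, with a uniform probability.

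**Lemma 6.** *There is $\delta>0$ such that $\sum_\pi h_\pi(x)\ge\delta$ for all $x\in K^\circ$.*

Its proof shows that the walk leaves an unstable pattern for one whose block sizes are more unequal.

The theorem follows quickly. By Lévy's zero–one law, $h_\pi(X_t)\to\mathbf 1_{\mathcal E_\pi}$ almost surely, so Lemma 6 forces some $\mathcal E_\pi$ to occur. For bounded harmonic $f$, Lemma 5 then gives $f(x)=\lim_t\mathbf E_xf(X_t)=\sum_\pi f_\pi h_\pi(x)$. Finally, if $\sum_\pi c_\pi h_\pi=0$, then evaluating this sum along the walk on $\mathcal E_\pi$ gives $c_\pi=0$.

## 2. Stable patterns and a multiplicative walk

This section proves Lemma 5. Here, in Section 3 and in Appendix A, constants may depend on the inequalities defining $K$ and on $r$, but not on the point or the time. There are finitely many patterns, so we take the constants to be the same for all of them.

We first attach coordinates to a pattern. Add a dummy constraint $s_0\equiv1$. Given a flag ending at $v$, put $B_{n+1}:=\{0,\dots,m\}\setminus I(v)$. Put $k_j:=|B_j|$ for $j\le n$, and $k_{n+1}:=\infty$, with $\psi(\infty):=0$. Let $u_j:=s_{\min B_j}$, so that $u_{n+1}=1$.

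For $j\le n$, the function $u_j$ vanishes on $F_j$ but not on $F_{j-1}$. Hence the affine hull of $F_j$ is $\{u_1=\dots=u_j=0\}$, and $u_1,\dots,u_n$ are affine coordinates centered at $v$. It follows that
$$s_i=\sum_{l\le j}\beta_{il}u_l,\qquad\beta_{ij}>0,\qquad\text{for } i\in B_j .\tag{2}$$
The sign of $\beta_{ij}$ comes from evaluating at a relative interior point of $F_{j-1}$.

For $l\ne j$, draw an *arc* $l\to j$ if $j=n+1$, or if $\beta_{il}\ne0$ for some $i\in B_j$. Up to relabeling, the coordinates and the arcs depend only on the pattern. An arc is *good* if $k_l<k_j$, and *bad* otherwise.

**Fact 7.** *A listing of the blocks of a pattern is the block sequence of a flag if and only if all arcs point forward. A pattern is stable if and only if it has no bad arc.*

**Proof of Fact 7.** Arcs point forward in a flag by (2). Conversely, suppose they point forward, and relabel so that the listing is $B_1,\dots,B_n$. Then (2) holds in this order. Consider the point with $u_l=0$ for $l\le j$ and $u_l=\varepsilon^{n+1-l}$ for $l>j$. For small $\varepsilon$, the slacks in $B_1\cup\dots\cup B_j$ vanish there and all others are positive. The same is true at nearby points of $\{u_1=\dots=u_j=0\}$. So $K\cap\{u_1=\dots=u_j=0\}$ is a face of dimension $n-j$ with tight set $B_1\cup\dots\cup B_j$.

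For the second claim, a good arc points forward in every non-decreasing listing, while a bad arc points backward in at least one. ∎

On the orthant $\{u_1,\dots,u_n>0\}$, which contains $K^\circ$, define
$$W_\pi:=\sum_{l\to j}\frac{u_l}{u_j}.$$
By (2), $s_i=\beta_{ij}u_j(1+O(W_\pi))$ for $i\in B_j$. Fix $\eta_0\in(0,1/4]$ so small that $W_\pi\le3\eta_0$ implies
$$\tfrac12\beta_{ij}u_j\le s_i\le2\beta_{ij}u_j\qquad(i\in B_j,\ j\le n+1).\tag{3}$$
Such points lie in $K^\circ$.

A point $x\in K^\circ$ is *$M$-aligned* with a flag if $s_i(x)\le Ms_{i'}(x)$ whenever $i\in B_l$, $i'\in B_j$ and $l\le j\le n+1$. Lemma 11 in the appendix shows that from such a point the walk can make $W_\pi$ as small as we like, with probability bounded below.

Where $W_\pi$ is small, each block acts as one constraint repeated $k_j$ times. We therefore compare $X$ with the *multiplicative walk* $Y$ on the orthant, defined by
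$$u_j(Y_{t+1})=u_j(Y_t)\Big(1+\frac{\xi^{(t)}_j}{\sqrt{k_j}}\Big),\qquad j\le n .$$

**Proposition 8.** *There are constants $C$ and $\theta\in(0,1]$ with the following property. Let $\pi$ be a pattern, let $0<\eta\le\eta_0$, and start $X$ and $Y$ at a point $x$ with $W_\pi(x)\le\eta$. Let $\zeta\le\infty$ be the first time that $u_l(Y_t)\ge\eta\,u_j(Y_t)$ for some bad arc $l\to j$.*

*(a) If $\pi$ is unstable, then $\zeta<\infty$ almost surely.*

*(b) The walks can be coupled so that, with probability at least $1-C\eta^\theta$, we have $X_t=Y_t$ and $W_\pi(Y_t)\le3\eta_0$ for all finite $t\le\zeta$.*

**Proof of Lemma 5.** On $\mathcal E_\pi$, the trajectory determines the vertex $v$ and the size of the block containing each $i\in I(v)$. Fix a size $k$, and let $F$ be the face on which all constraints in smaller blocks are tight. All arcs are good, so $s_i=\beta_{ij}u_j$ on $F$ whenever $i\in B_j$ and $k_j=k$. These $u_j$ are independent coordinates on $F$. Thus two constraints with block size $k$ share a block exactly when their slacks are proportional on $F$. The trajectory therefore determines $\pi$, and the events are disjoint.

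For stable $\pi$ we have $\zeta=\infty$. The law of large numbers gives $\frac1t\log u_j(Y_t)\to-\psi(k_j)$. By (3), $\mathcal E_\pi$ occurs almost surely when the coupling of Proposition 8 succeeds. Hence
$$h_\pi(x)\ge1-C\eta^\theta\qquad\text{if } W_\pi(x)\le\eta\le\eta_0 .\tag{4}$$
Any given point is $M$-aligned with any given flag for some $M$. So Lemma 11 and (4) show that $h_\pi>0$ everywhere.

Now let $f$ be harmonic with $|f|\le1$, and extend it by zero outside $K^\circ$. If $W_\pi(x)\le\eta\le\eta_0$, the coupling gives $|f(x)-\mathbf E_xf(Y_t)|\le2C\eta^\theta$ for all $t$. In the coordinates $\log u_j$, the walk $Y$ has independent, identically distributed increments, whose density is bounded below near the origin. By Fact 14, $\mathbf E_xf(Y_t)-\mathbf E_yf(Y_t)\to0$ for any two starting points. Therefore $|f(x)-f(y)|\le4C\eta^\theta$ whenever $W_\pi(x),W_\pi(y)\le\eta$. So $f$ has a limit $f_\pi$ as $W_\pi\to0$. On $\mathcal E_\pi$ we have $W_\pi(X_t)\to0$, because every arc is good. ∎

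**Proof of Proposition 8.** We first compare single steps from a point $x$ with $W:=W_\pi(x)\le\eta_0$. Describe a displacement $z-x$ by $w_j:=u_j(z)/u_j(x)-1$ for $j\le n$. By (2) and (3),
$$\frac{a_i^\top(z-x)}{s_i(x)}=\begin{cases}w_j+O(W\|w\|),& i\in B_j,\ j\le n,\\ O(W\|w\|),& i\in B_{n+1}\setminus\{0\}.\end{cases}$$
Thus $\|z-x\|_x^2=w^\top Aw$, where $A=D+O(W)$ and $D:=\operatorname{diag}(k_1,\dots,k_n)$. Also $A\succeq\mathbb I$, since the constraint defining $u_j$ contributes exactly $w_j^2$. A step of $X$ has $w$ distributed as $A^{-1/2}\xi$, and a step of $Y$ has $w=D^{-1/2}\xi$. By Fact 13, their statistical distance is $O(W)$.

We next sum this error along $Y$. For an arc $l\to j$, each step multiplies $R_t:=u_l(Y_t)/u_j(Y_t)$ by an independent copy of
$$\rho:=\frac{1+\xi_l/\sqrt{k_l}}{1+\xi_j/\sqrt{k_j}}\in[\tfrac13,3],\qquad\mathbf E\log\rho=\psi(k_j)-\psi(k_l),$$
where the denominator is $1$ if $j=n+1$.

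For a good arc, $\mathbf E\log\rho<0$. So $\mathbf E\rho^\theta<1$ for a small enough $\theta\in(0,1]$, and
$$\mathbf E\sum_{t\ge0}R_t^\theta=O(\eta^\theta).$$

For a bad arc, $\log R_t$ is a random walk with bounded, non-constant increments of non-negative mean. It is almost surely unbounded above, which proves (a). Moreover $j\le n$, and $\xi_l$ is symmetric given $\xi_j$. By Jensen's inequality,
$$\mathbf E\rho=\mathbf E\,\frac1{1+\xi_j/\sqrt{k_j}}>1 .$$
For every $T$ we have $R_{T\wedge\zeta}\le3\eta$, and so
$$3\eta\ge\mathbf ER_{T\wedge\zeta}=R_0+(\mathbf E\rho-1)\,\mathbf E\sum_{t<T\wedge\zeta}R_t .$$
Hence $\mathbf E\sum_{t<\zeta}R_t=O(\eta)$. Using $\min\{1,R\}\le R^\theta$ for the good arcs, we obtain
$$\mathbf E\sum_{t<\zeta}\min\{1,W_\pi(Y_t)\}=O(\eta^\theta).\tag{5}$$

Couple the steps of $X$ and $Y$ maximally until the first failure, and independently afterwards. A failure occurs at time $t<\zeta$ if $W_\pi(Y_t)>\eta_0$ or if the next two steps differ. Given no earlier failure, its conditional probability is $O(\min\{1,W_\pi(Y_t)\})$. By (5), the total probability of failure is $O(\eta^\theta)$. One step increases $W_\pi$ by a factor of at most $3$, so (b) follows. ∎

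## 3. The effect of an unstable pattern

This section proves Lemma 6 and Corollary 2. We measure progress by
$$Q(\pi):=\sum_{j\le n}k_j^2 .$$
Proposition 8 takes the walk from an unstable pattern to a point where the two ends of a bad arc are comparable. Proposition 9 below shows that such a point is aligned with a flag of larger $Q$.

**Proof of Lemma 6.** Let $h:=\sum_\pi h_\pi$. By Lemma 10, there is $M_0$ such that every point is $M_0$-aligned with some flag. So it suffices to prove the following for every pattern $\pi$ and every $M$: the function $h$ is bounded below by a positive constant on the points that are $M$-aligned with a flag of pattern $\pi$. We use downward induction on $Q(\pi)$.

Fix $\eta\le\eta_0$ with $C\eta^\theta\le1/2$. By Lemma 11, from any such point the walk reaches $\{W_\pi\le\eta\}$ with probability at least some $\delta(M,\eta)>0$. If $\pi$ is stable, then $h\ge1/2$ on that set by (4), and we are done.

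If $\pi$ is unstable, then by Proposition 8 the walk goes on, with probability at least $1/2$, to a point that satisfies the hypothesis of Proposition 9. That point is $O(1/\eta)$-aligned with a flag of larger $Q$. By induction, $h$ is bounded below on all such points. The strong Markov property completes the step. When $Q(\pi)$ is maximal, Proposition 9 shows that the unstable case cannot arise. ∎

**Proposition 9.** *Suppose that $W_\pi(x)\le3\eta_0$, and that $u_l(x)\ge\eta\,u_j(x)$ for some bad arc $l\to j$ and some $\eta>0$. Then $x$ is $O(1/\eta)$-aligned with a flag whose pattern $\pi'$ has $Q(\pi')>Q(\pi)$. Moreover, $\pi'$ has the same vertex as $\pi$ and contains every singleton block of $\pi$.*

**Proof of Proposition 9.** All coordinates are evaluated at $x$. Since $W_\pi<1$, they increase strictly along arcs. Choose the bad arc $l\to j$ with the largest ratio $u_l/u_j$. There is no directed path of length two or more from $l$ to $j$. Indeed, every arc on such a path would have a larger ratio, and so would be good, which would give $k_l<k_j$.

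List the blocks by increasing value of their coordinates. All arcs point forward, and $B_{n+1}$ is last. Consider the blocks strictly between $B_l$ and $B_j$. Move those reachable from $l$ to just after $B_j$, and move the others to just before $B_l$, keeping the order within each group. No arc is reversed, because no path of length two or more joins $l$ to $j$.

By Fact 7, the new list is the block sequence of a flag. Only blocks with coordinates in $[u_l,u_j]$ have changed their relative order. So by (3), $x$ is $O(1/\eta)$-aligned with this flag. Relabel so that the bad arc is $q\to q+1$. Then $q+1\le n$ and $k_q\ge k_{q+1}$.

By the diamond property of face lattices [18, Theorem 2.7], there is exactly one face $F_q'\ne F_q$ strictly between $F_{q-1}$ and $F_{q+1}$. Replacing $F_q$ by $F_q'$ gives a new flag. Its blocks satisfy $B_q'\cup B_{q+1}'=B_q\cup B_{q+1}$, and the other blocks are unchanged. The slacks in this union are within a factor $O(1/\eta)$ of each other, so $x$ is $O(1/\eta)$-aligned with the new flag too.

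A constraint that is tight on two distinct facets of $F_{q-1}$ is tight on $F_{q-1}$. Hence $B_q'\cap B_q=\emptyset$, that is, $B_q'\subseteq B_{q+1}$. If equality held, the new flag would list the same blocks with the arc $q\to q+1$ pointing backward, contrary to Fact 7. Therefore
$$1\le k_q'<k_{q+1}\le k_q,\qquad k_q'+k_{q+1}'=k_q+k_{q+1}.$$
It follows that $Q$ increases strictly, and that neither of the two altered blocks was a singleton. ∎

**Proof of Corollary 2.** Every pattern has points with $W_\pi\le\eta_0$. So Proposition 9 applies to every unstable pattern, for a suitable $\eta$. A pattern that maximizes $Q$ among those at $v$ is therefore stable.

Now suppose the inequalities are in bijection with the facets. If $|I(v)|=n$, the only pattern at $v$ consists of singletons. In general, each $i\in I(v)$ forms the first block of some flag ending at $v$. Maximizing $Q$ among the patterns at $v$ that contain $\{i\}$ gives a stable pattern containing $\{i\}$. If $v$ has only one stable pattern, all of its blocks are therefore singletons, and $|I(v)|=n$. ∎

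## 4. Harmonic functions and the local norm

This section proves Theorem 3. The plan is a discrete form of the semigroup proof of reverse Poincaré inequalities [1, Section 4.7]. The mean squared gradient cannot fall much during $1/\tau$ steps. At each step a large gradient produces variance, and a bounded martingale has only a bounded amount of variance to spend. The bound $\|N\|_F\le1$ below is the strong self-concordance of the log-barrier from [10].

**Proof of Theorem 3.** Fix a point, and choose affine coordinates in which it is $0$ and $H(0)=\mathbb I$. As in [14], the vectors $\hat a_i:=a_i/s_i(0)$ satisfy $\sum_i\hat a_i\hat a_i^\top=\mathbb I$, and hence $\|\hat a_i\|\le1$.

By (1), $H(z)=\mathbb I+O(\|z\|)$ for $\|z\|\le1/2$. Fact 13 then gives $|f(z)-f(0)|\le C_{n,r}\|z\|$. The point was arbitrary, so $f$ is locally Lipschitz.

For a unit vector $w$, put $\alpha_i:=\hat a_i^\top w$ and $N:=\sum_i\alpha_i\hat a_i\hat a_i^\top$. Then $\sum_i\alpha_i^2=1$, and $N$ is the derivative of $H^{-1/2}$ at $0$ in direction $w$. Differentiate the identity $f(z)=\mathbf Ef(z+H(z)^{-1/2}\xi)$ at $0$, using Rademacher's theorem and dominated convergence. The directional derivatives exist and are linear in $w$. So $f$ is differentiable at $0$, and
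$$w^\top\nabla f(0)=\mathbf E\,(w+N\xi)^\top\nabla f(\xi).\tag{6}$$

Define the affine invariant quantities
$$\gamma(x)^2:=\nabla f(x)^\top H(x)^{-1}\nabla f(x),\qquad G:=\sup_x\gamma(x),\qquad V(x):=\mathbf{Var}_xf(X_1).$$
The Lipschitz bound shows that $G<\infty$. We claim that for every $x$,
$$\gamma(x)^2\le(1+8\tau)\,\mathbf E_x\gamma(X_1)^2,\tag{7}$$
$$\gamma(x)\le\sqrt{V(x)/\tau}+0.16\,G.\tag{8}$$

To prove (7), let $d_i:=N\hat a_i-\alpha_i\hat a_i$. Both $\sum_i\|N\hat a_i\|^2$ and $\sum_i\alpha_i\hat a_i^\top N\hat a_i$ equal $\|N\|_F^2$. Expanding the squares gives
$$\sum_i\|d_i\|^2+\|N\|_F^2=\sum_i\alpha_i^2\|\hat a_i\|^2\le1 .$$
Next,
$$\|w+N\xi\|_\xi^2=\sum_i(\alpha_i+Z_i)^2,\qquad Z_i:=\frac{d_i^\top\xi}{1+\hat a_i^\top\xi}.$$
The denominators are at least $1/2$, so $\mathbf EZ_i^2\le4\tau\|d_i\|^2$. Since $\mathbf E\,d_i^\top\xi=0$,
$$|\mathbf EZ_i|=\Big|\mathbf E\,\frac{(d_i^\top\xi)(\hat a_i^\top\xi)}{1+\hat a_i^\top\xi}\Big|\le2\tau\|d_i\| .$$
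Therefore
$$\mathbf E\|w+N\xi\|_\xi^2\le1+4\tau\sum_i|\alpha_i|\|d_i\|+4\tau\le1+8\tau .$$
Applying Cauchy–Schwarz to (6) proves (7).

To prove (8), note that $\|\nabla f(\xi)\|\le2G$ by (1). Also $\mathbf E\|N\xi\|\le\sqrt\tau\,\|N\|_F\le1/20$. So the term $N\xi$ contributes at most $0.1G$ to (6). With $\sigma^2:=r^2/n$ and $\kappa$ as in Fact 12,
$$\mathbf E\,w^\top\nabla f(\xi)=\frac{\mathbf E[f(\xi)\,w^\top\xi]}{\sigma^2}+\mathbf E\Big[\Big(1-\frac{\kappa(\xi)}{\sigma^2}\Big)w^\top\nabla f(\xi)\Big].$$
The first term is at most $\sqrt{\tau V(0)}/\sigma^2\le\sqrt{V(0)/\tau}$. The second is at most $2G(1-\tau/\sigma^2)\le0.06G$. This proves (8).

Now let $T:=\lceil1/(8\tau)\rceil$. By (7), $\gamma(x)^2\le e\,\mathbf E_x\gamma(X_t)^2$ for every $t<T$. Since $f(X_t)$ is a martingale with values in $[0,1]$, we have $\sum_{t<T}\mathbf E_xV(X_t)\le1/4$. Average over $t<T$, and use (8) with Minkowski's inequality:
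$$\gamma(x)\le\sqrt e\Big(\frac1{\sqrt{4T\tau}}+0.16\,G\Big)\le\sqrt e\,(\sqrt2+0.16\,G).$$
Taking the supremum over $x$ gives $G\le3.2$.

Finally, let $\delta:=\|x-y\|_x$. If $\delta>1/4$, the claim is trivial. Otherwise, integrate along the segment from $x$ to $y$ and use (1):
$$|f(x)-f(y)|\le3.2\int_0^1\frac{\delta\,ds}{1-s\delta}\le4\delta .$$
The bound on $\lambda$ follows by taking $f=\sum_{v\in S}\lambda_v$ for every set $S$ of vertices. ∎

## 5. The time to reach a vertex

This section proves Theorem 4. We write the objective as a difference of two non-negative affine functions and follow their square roots. Square-root potentials are standard for martingales that polarize to the ends of an interval [2], and martingales that end at vertices are common in randomized rounding [11]. The aim here is only to find the speed of this particular walk.

**Proof of Theorem 4.** Consider all pairs $(p,q)$ of affine functions, non-negative on $K$, such that $p(x)-q(x)-c^\top x$ is constant. Define
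$$\Phi(x):=\inf_{(p,q)}\big(\sqrt{p(x)}+\sqrt{q(x)}\big).$$
Taking $q=0$ shows that $\Phi\le\sqrt\omega$. By linear programming duality,
$$d(x):=\max\{c^\top z:|a_i^\top z|\le s_i(x)\ \forall i\}=\min\Big\{\sum_i|y_i|s_i(x):\sum_iy_ia_i=c\Big\}.$$
The positive and negative parts of an optimal $y$ give a pair with $p(x)+q(x)=d(x)$. Hence $\Phi(x)^2\le2d(x)$. An optimal $z$ has $\|z\|_x\le\sqrt m$. So the step $\Delta:=X_1-x$ satisfies
$$\mathbf E(c^\top\Delta)^2=\tau\,c^\top H(x)^{-1}c\ge\frac{\tau\,d(x)^2}{m}\ge\frac{\tau\,\Phi(x)^4}{4m}.$$

Fix a pair, and let $\Delta p$ and $\Delta q$ be its increments. Since $x\pm\Delta\in K$, we have $|\Delta p|\le p(x)$ and $|\Delta q|\le q(x)$. For $|y|\le1$,
$$\sqrt{1+y}=1+\frac y2-\frac{y^2}{2(1+\sqrt{1+y})^2}\le1+\frac y2-\frac{y^2}{12}.$$
Put $S:=\sqrt{p(x)}+\sqrt{q(x)}$. Using $\Delta p-\Delta q=c^\top\Delta$ and Cauchy–Schwarz,
$$\mathbf E\,\Phi(X_1)\le S-\frac1{12}\mathbf E\Big[\frac{(\Delta p)^2}{p(x)^{3/2}}+\frac{(\Delta q)^2}{q(x)^{3/2}}\Big]\le S-\frac{\mathbf E(c^\top\Delta)^2}{12S^3}.$$
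If $p$ or $q$ vanishes at $x$, it vanishes identically and its term is omitted. Letting $S$ decrease to $\Phi(x)$ gives
$$\mathbf E\,\Phi(X_1)\le\Big(1-\frac{\tau}{48m}\Big)\Phi(x).$$

For any pair, $p(X_t)$ and $q(X_t)$ are bounded non-negative martingales. So $\mathbf E_x|c^\top(X_\infty-x)|\le2p(x)+2q(x)\le2S^2$, and this expectation is therefore at most $2\Phi(x)^2$. By the Markov property,
$$\mathbf E|c^\top(X_\infty-X_t)|\le2\,\mathbf E\,\Phi(X_t)^2\le2\sqrt\omega\,\mathbf E\,\Phi(X_t)\le2\omega\Big(1-\frac\tau{48m}\Big)^t .$$
The bound $\tau\ge0.97r^2/n$ finishes the proof. ∎

**Note.** The exponent is tight up to a constant factor. By Theorem 1, $\frac1t\log\|X_t-X_\infty\|$ tends to $-\psi(k)$, where $k$ is the largest block size of the pattern that occurs. In the cross-polytope $k=m/4$, so this rate is $\Theta(r^2/(mn))$ almost surely.

## Appendix A. Relating flags to the local norm

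The first lemma uses the barycentric subdivision, as is done in the study of the Hilbert metric of a polytope [16].

**Lemma 10.** *There is $M_0$ such that every $x\in K^\circ$ is $M_0$-aligned with some flag.*

**Proof of Lemma 10.** Fix a relative interior point $p_F$ of each non-empty face $F$. Every $x\in K$ is a convex combination $\sum_{l=0}^n\mu_lp_{F_l}$ for some flag. For $i\in B_j$, the slack $s_i(p_{F_l})$ is positive if $l<j$, and zero otherwise. So $s_i(x)$ is within a constant factor of $\mu_0+\dots+\mu_{j-1}$, which is non-decreasing in $j$. ∎

**Lemma 11.** *For all $M\ge1$ and $0<\eta\le\eta_0$, there are $T$ and $\delta>0$ such that $\mathbf{Pr}_x[W_\pi(X_T)\le\eta]\ge\delta$ whenever $x$ is $M$-aligned with a flag of pattern $\pi$.*

**Proof of Lemma 11.** Let $\varepsilon:=\eta/(2n^2M)$, and define $y$ by $u_j(y):=\varepsilon^{n+1-j}u_j(x)$. There are at most $n^2$ arcs, and each has ratio at most $\varepsilon M$ at $y$. So $W_\pi(y)\le\eta/2$. By (3) and alignment, $y\in K^\circ$ and $1/L\le s_i(y)/s_i(x)\le L$ for all $i$, where $L=L(M,\eta)$. Hence $\|y-x\|_z\le\sqrt m\,L^2$ for every $z$ on the segment from $x$ to $y$.

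Cut this segment into $T:=\lceil10\sqrt m\,L^2\rceil$ equal pieces, at $x=z_0,\dots,z_T=y$. Let $E_t:=\{z:\|z-z_t\|_{z_t}\le1/10\}$. If $z\in E_t$, then by (1) the set $E_{t+1}$ lies within $\|\cdot\|_z$-distance $1/2$ of $z$ and contains a $\|\cdot\|_z$-ball of radius $1/20$. The density of $\xi$ is bounded below on its support. So the walk moves from $z$ into $E_{t+1}$ with probability at least some $\delta_0(n,r)>0$. On $E_T$ we have $W_\pi\le2W_\pi(y)\le\eta$, again by (1). Take $\delta:=\delta_0^T$. ∎

## Appendix B. The distribution of a step

**Fact 12.** *Let $\sigma^2:=r^2/n$ and $\kappa(z):=\sigma^2\big(1-e^{(\|z\|^2-1/4)/(2\sigma^2)}\big)$. Then $0\le\kappa(\xi)\le\sigma^2$, and $\mathbf E[f(\xi)\xi]=\mathbf E[\kappa(\xi)\nabla f(\xi)]$ for every Lipschitz $f$. Moreover, $\mathbf E\kappa(\xi)=\tau$ and $0.97\sigma^2\le\tau\le\sigma^2$.*

**Proof of Fact 12.** If $\varphi$ is the density of $\xi$, then $\kappa\varphi$ vanishes on the sphere of radius $1/2$ and has gradient $-z\varphi(z)$ inside it. Integration by parts gives the identity. Taking $f(z)=z_1$ gives $\tau=\mathbf E\kappa(\xi)\le\sigma^2$. For a standard Gaussian vector $g$ and $a:=n/(4r^2)$,
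$$\frac{\tau}{\sigma^2}\ge\frac1n\mathbf E\big[\|g\|^2\,\mathbf 1_{\|g\|^2\le a}\big]\ge1-\frac{\mathbf E\|g\|^4}{na}=1-\frac{n+2}{a}\ge1-12r^2\ge0.97 .\qquad∎$$

**Fact 13.** *Let $A,A'$ range over a fixed compact set of positive definite matrices. The statistical distance between $z+A^{-1/2}\xi$ and $z'+A'^{-1/2}\xi$ is $O(\|z-z'\|+\|A-A'\|)$. The constant depends only on $n$, $r$ and that set.*

**Proof of Fact 13.** Put $\varepsilon:=\|z-z'\|+\|A-A'\|$. We may assume $\varepsilon\le1$. The first density at $w$ is a constant multiple of $\sqrt{\det A}\,\exp\big(-(w-z)^\top A(w-z)/2\sigma^2\big)$ on the ellipsoid $(w-z)^\top A(w-z)\le1/4$, and it is zero outside. The second has the same form with the same constant. The two densities are bounded, and they differ by $O(\varepsilon)$ on the intersection of the ellipsoids. The symmetric difference of the ellipsoids has volume $O(\varepsilon)$. ∎

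**Fact 14.** *Let $S_t$ be a sum of $t$ independent copies of a random vector whose density is bounded below on some cube. For every $z$, the statistical distance between $S_t$ and $S_t+z$ tends to zero.*

**Proof of Fact 14.** This is standard. Write the law of an increment as a mixture of the uniform distribution on the cube and another distribution. Condition on which increments are uniform, and on the values of the others. The number $J$ of uniform increments tends to infinity almost surely. Their sum has independent coordinates with unimodal densities bounded by $O(J^{-1/2})$. Translating it by $z$ therefore changes its law by $O(\|z\|_1J^{-1/2})$. ∎
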